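# Worst-Case Exponential Bias from an Unbiased Softmax Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-regularized Q-learning (EQL) computes a softmax temperature from the mean and variance of an estimated advantage. One such update is exactly unbiased for two Gaussian estimates, but longer horizons and binary encodings of many actions require repeated updates. We show that repetition can produce bias exponential in the depth, even with unbiased Gaussian inputs and exact moments. On a chain of $d$ decisions with input variances at most 1, the worst-case bias has magnitude $\rho^{d+o(d)}$, for an explicit $\rho\approx1.0525$. For a balanced encoding of $K$ actions with independent unit-variance estimates, it exceeds $K^{0.07}$ for large $K$, whereas the hard maximum never exceeds $\sqrt{2\log K}$. A polynomial lower bound holds for every continuous, monotone, scale-equivariant mean–variance schedule whose inverse-temperature vanishes exactly at ties. We also construct MDPs with discount $0.95$ in which exact iteration of the EQL Bellman operator turns arbitrarily small unbiased Gaussian noise into a permanent bias of constant size.

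## 1 Introduction

Temporal-difference algorithms build each value estimate from earlier ones. Q-learning [1] does so by maximizing over actions, which turns noise into overestimation. A softer update can offset this effect, and Fox, Pakman and Tishby [2] showed that some temperature cancels it exactly.

Fox [3] found such a temperature in closed form. If the estimated advantage of one action over another is Gaussian with mean $\mu$ and variance $\sigma^2$, then the softmax expectation with inverse-temperature $\beta=2|\mu|/\sigma^2$ is unbiased for the larger mean. The resulting EQL algorithm handles more actions by encoding them as bits, and longer horizons by repeating the update. The output of an update is not Gaussian, however, and [3] leaves open how much of the guarantee survives when its conditions hold only approximately.

Several works bear on this question. At a fixed temperature, the softmax Bellman operator can expand distances and have several fixed points [4, 5]. Its error is at most of order $1/\beta$, and its iterates converge under any prescribed state-independent schedule with $\beta\to\infty$ [6, 7]. These results do not determine what happens when the temperature responds to the variance of the iterates. Liang et al. [8] prove convergence for a successor of EQL, which uses the non-expansive log-partition operator and calibrates $\beta$ numerically. We know of no earlier multi-step bias bound, upper or lower, for the closed form.

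In this work, we bound how far the one-step guarantee extends. For unbiased jointly Gaussian inputs of variance at most 1, and with exact moments at every update, the worst-case magnitude of EQL's bias is as follows.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Chain of $d$ binary decisions | $\rho^{d-o(d)}$ | $O(\sqrt d\,\rho^d)$ |
| Balanced encoding, $K$ independent estimates | $\Omega(K^{0.07})$ | $O(K^{0.17})$ |
| Balanced encoding, $K$ correlated estimates | $\Omega(K^{0.13})$ | $O(K^{0.17})$ |

Retuning the formula does not remove the problem, since exponential growth in the depth holds for every schedule in Definition 1. Discounting helps only up to a point. Under exact iteration of the EQL operator from an unbiased Gaussian estimator, the bias vanishes in every finite binary-action MDP if $\gamma<8/9$. It can exceed the initial noise exponentially if $\gamma\ge0.914$, and it can persist forever at $\gamma=0.95$, the discount used in [3].

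## 2 Preliminaries

For a random variable $X$, we write $\|X\|$ for its $L^2$ norm, $\operatorname{sd}X$ for its standard deviation, and $\widehat X=(X-\mathbb EX)/\operatorname{sd}X$ for its standardization. The triangle inequality gives $\|\widehat X-\widehat Y\|\le2\operatorname{sd}(X-Y)/\operatorname{sd}X$. Throughout, $Z\sim\mathcal N(0,1)$, and $c,C$ are positive constants that do not depend on the depth.

Let
$$\psi(u)=\frac{u}{1+e^u},\qquad f(u)=u-\psi(u)=-\psi(-u).$$
The softmax expectation of two values is
$$\frac{xe^{\beta x}+ye^{\beta y}}{e^{\beta x}+e^{\beta y}}=y+\frac{f(\beta(x-y))}{\beta}=x-\frac{\psi(\beta(x-y))}{\beta}.$$
It equals their average at $\beta=0$ and their maximum at $\beta=\infty$. Differentiation gives the following facts.

- The sign of $f''(u)$ is that of $2-u\tanh(u/2)$, whose positive root is $u_0\in(2.39,2.4)$. So $f'$ strictly increases on $[-u_0,u_0]$ and strictly decreases on either side, with limits $0$ at $-\infty$ and $1$ at $+\infty$.
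- We have $f'(u)+f'(-u)=1$ and $f'(u_0)=\frac12+\frac{u_0}4<1.1$. Hence $f'\ge\frac12$ on $[0,\infty)$ and $|f'|\le\frac12$ on $(-\infty,0]$. At fixed $\beta$, softmax is $1.2$-Lipschitz in the maximum norm.
- The function $\psi$ increases up to $u_1\approx1.278$ and then decreases to 0, with $\psi(u_1)<0.2785$. For $u\ge0$, we have $f'(u)-1=-f'(-u)\le ue^{-u}$.

**Definition 1 (Schedule).** *A schedule is a continuous nondecreasing function $g:[0,\infty)\to[0,\infty)$ that vanishes exactly at 0. If $A=X-Y$ has mean $\mu$ and standard deviation $\sigma$, then $X\oplus Y$ denotes the softmax expectation of $X$ and $Y$ with*
$$\beta=g(|\mu|/\sigma)/\sigma,$$
*or with $\beta=\infty$ if $\sigma=0$.*

Any rule that depends only on $(|\mu|,\sigma)$ and respects changes of units has this functional form. EQL is $g(k)=2k$. Since softmax strictly increases with $\beta$ when its arguments differ, EQL is the only schedule that is unbiased for all Gaussian pairs. The operation $\oplus$ is symmetric, and commutes with common constant shifts and positive rescalings.

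We call an update a *$k$-step*, for $k>0$, if $\mu=k\sigma>0$. Whenever $\sigma>0$, this can be arranged by adding a constant to $Y$. For a $k$-step,
$$X\oplus Y=Y+\sigma G_k(\widehat A)=X-\frac{\sigma}{g(k)}\psi\big(g(k)(k+\widehat A)\big),\qquad G_k(x)=\frac{f(g(k)(k+x))}{g(k)}.\tag{1}$$

A binary encoding of actions is a binary tree with an estimator at each leaf. We apply $\oplus$ at each internal node. The *bias* is the mean at the root minus the largest mean of a leaf. A *Gaussian instance* has jointly Gaussian leaves, possibly degenerate, of variance at most 1. The hard maximum has bias in $[0,\sqrt{2\log K}]$ on any such instance with $K$ leaves. A *balanced* tree has $K=2^d$ leaves, all at depth $d$. In a *chain*, each internal node has a leaf child, as in optimal stopping.

In a finite MDP with actions $i\in\{0,1\}$, the iterates of the EQL Bellman operator [3, Definition 2 and Corollary 3] are
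$$V_t(s)=Q_t(s,0)\oplus Q_t(s,1),\qquad Q_{t+1}(s,i)=r(s,i)+\gamma\sum_{s'}p(s'|s,i)V_t(s').\tag{2}$$
All randomness comes from $Q_0$, and each temperature uses the exact moments of the current estimator. The sampled implementations in [3] also involve learning rates and averaging over samples, which we do not analyze.

## 3 Why Bias Returns

An update subtracts $\psi(\beta A)/\beta$ from the estimate of the better action. For a Gaussian advantage, the EQL temperature balances the positive and negative parts of this quantity. If the advantage is always positive, there is no negative part and the update underestimates.

The update can also increase the variance. If $\beta A$ takes two values $0<a<b$ with $\psi(a)>\psi(b)$, the lower value loses more, and the two move apart. A larger variance raises the next temperature, which allows the same thing to happen on a larger scale.

To start this process from Gaussian inputs, we show that the updates themselves can create a nearly two-point estimator. We then show that this shape survives arbitrarily many further updates.

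## 4 Biased Value Estimation

### 4.1 Two-point estimators

The first proof uses contraction of logarithmic ratios, an idea familiar from Thompson's metric [9].

**Lemma 2.** *Fix a schedule and $\tau\in\mathbb R$, and let $S$ be the standardization of $\mathbf 1\{Z>\tau\}$. There is a sequence of $k_n$-steps $X_{n+1}=X_n\oplus y_n$, with $X_0=Z$ and constants $y_n$, such that $\|\widehat X_n-S\|\to0$.*

*Proof.* Let $F(v)=f(u_0+v)-f(u_0)$, which has the sign of $v$. We claim that
$$|vF'(v)|<|F(v)|\qquad(v\ne0).\tag{3}$$
For $v>0$, this follows from strict concavity and $F'>0$. If $v<0$ and $F'(v)\ge0$, then $u_0+v>-u_0$, and it follows from strict convexity. Otherwise $u_0+v=-w<0$, and
$$|vF'(v)|\le(2.4+w)we^{-w}\le2.4/e+4/e^2<f(u_0)\le|F(v)|.$$
By (3), the positive continuous function $q(v)=F(v)/v$ strictly decreases in $|v|$ on each half-line.

We keep the image of the threshold at the steepest point $u_0$ of $f$. Let $\tau_n$ be the value of $X_n$ at $Z=\tau$, and put
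$$W_n=\frac{X_n-\tau_n}{\|X_n-\tau_n\|},\qquad z_n=\frac{\tau_n-\mathbb EX_n}{\operatorname{sd}X_n}.$$
Choose $k_n>0$ with $g(k_n)(k_n+z_n)=u_0$, by the intermediate value theorem. Setting $h_n=g(k_n)\sqrt{1+z_n^2}$, we obtain from (1)
$$W_{n+1}=\frac{F(h_nW_n)}{\|F(h_nW_n)\|}=\frac{W_n\,q(h_nW_n)}{\nu_n},\qquad\nu_n=\|W_n\,q(h_nW_n)\|.$$
Thus $W_n$ always has the sign of $Z-\tau$. Chebyshev's inequality then bounds $|z_n|$ uniformly in $n$. It follows that $k_n$ and $h_n$ stay in compact subsets of $(0,\infty)$.

Since $\mathbb E[W_n^2\mathbf 1\{|W_n|\ge\frac12\}]\ge\frac34$, we have $\sup_n\nu_n<q(0)$. So for some $\eta>0$, the inequality $|W_n|\le\eta$ implies $|W_{n+1}|\ge|W_n|$. Also, $|F|$ is bounded below outside any neighborhood of 0, so $|W_n|>\eta$ implies $|W_{n+1}|\ge\eta'$ for some $\eta'>0$. Therefore
$$|W_n|\ge\min(|W_0|,\eta')\quad\text{for all }n.\tag{4}$$

Take outcomes $\omega,\omega'$ of $Z$ on the same side of $\tau$. By (3), the distance $|\log(W_n(\omega)/W_n(\omega'))|$ is nonincreasing. For fixed $\omega$, it is initially at most 1 on a set of $\omega'$ of positive probability. Since $\|W_n\|=1$, the sequence $W_n(\omega)$ is bounded.

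Together with (4), this confines $h_nW_n(\omega)$ and $h_nW_n(\omega')$ to a compact interval that excludes 0. On that interval $|vF'(v)/F(v)|$ has maximum less than 1, so $W_n(\omega)/W_n(\omega')\to1$.

Fix $\omega_-<\tau<\omega_+$, and let $R_n$ equal $W_n(\omega_\pm)$ on the corresponding side of $\tau$. We have shown that $W_n-R_n\to0$ almost surely. On $\{Z>\tau\}$, the updates preserve order, so
$$W_n\le W_n(\omega_+)\max\big(1,W_0/W_0(\omega_+)\big).$$
On $\{Z<\tau\}$, the variables $W_{n+1}$ are uniformly bounded, because $|F|\le3$ there and (4) bounds $\|F(h_nW_n)\|$ below. Dominated convergence gives $\|W_n-R_n\|\to0$. Finally, $\widehat W_n=\widehat X_n$ and $\widehat R_n=S$, and $\operatorname{sd}R_n$ is bounded below by (4). □

**Lemma 3.** *Let $S$ be standardized and take two values $s_-<s_+$. Let $G$ be continuously differentiable, with secant slope $\lambda$ on $[s_-,s_+]$, and suppose that*
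$$|G'(s_-)|<\lambda,\qquad|G'(s_+)|<\lambda,\qquad\limsup_{|x|\to\infty}|G'(x)|<\lambda.$$
*Let $U_0$ be standardized, and let $U_{j+1}$ be the standardization of $G(U_j)+\xi_j$. For every $\varepsilon>0$ there is $\delta>0$, independent of $n$, such that if $\|U_0-S\|+\sum_{j<n}\|\xi_j\|\le\delta$, then*
$$\|U_j-S\|\le\varepsilon\quad(j\le n),\qquad|\operatorname{sd}(G(U_j)+\xi_j)-\lambda|\le\varepsilon\quad(j<n).$$

*Proof.* After an affine change of $G$ and a rescaling of the $\xi_j$, assume $G(s_\pm)=s_\pm$, so $\lambda=1$. Choose $\theta<1$ and $\eta>0$ so that, for $z$ within $\eta$ of $s_\pm$, we have $|G(z+x)-G(z)|\le\theta|x|$ both when $|x|\le\eta$ and when $|x|$ is sufficiently large. Since $G$ is Lipschitz, there is then $L>\eta$ with $|G(z+x)-G(z)|\le\theta\max(|x|,L)$ for all $x$.

Put $M=L/\eta$ and $\Phi(x)=\max\{|x|,M\min(|x|,\eta)\}$. This function is $M$-Lipschitz and at least $|x|$. Considering $|x|\le\eta$ and $|x|>\eta$ separately gives, for such $z$,
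$$\Phi\big(\alpha[G(z+x)-G(z)]\big)\le\Phi(x)\qquad(0<\alpha\le1/\theta).\tag{5}$$

Write $U_{j+1}=\alpha_j(G(U_j)+\xi_j)+\alpha_j'$ with constants $\alpha_j,\alpha_j'$. Define $R_0=S$ and $R_{j+1}=\alpha_jG(R_j)+\alpha_j'$. We prove inductively that $R_j=m_j+v_jS$ with $v_j>0$, and that
$$\|\Phi(U_j-R_j)\|\le\frac M\theta\Big(\|U_0-S\|+\sum_{l<j}\|\xi_l\|\Big).\tag{6}$$
Both statements hold at $j=0$. If they hold at $j$, then, because $U_j$ is standardized,
$$\|R_j-S\|^2=m_j^2+(v_j-1)^2\le\|U_j-R_j\|^2.$$
Hence $\|R_j-S\|$, $\|U_j-S\|$ and, for $j<n$, $|\operatorname{sd}(G(U_j)+\xi_j)-1|$ are all $O(\delta)$, uniformly in $j$. For small $\delta$, the two values of $R_j$ lie within $\eta$ of $s_\pm$, the map $G$ preserves their order, and $0<\alpha_j\le1/\theta$. Now (5) and the Lipschitz bound give (6) at $j+1$. The $O(\delta)$ estimates prove the lemma. □

### 4.2 A lower bound for every schedule

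Define
$$\rho=\max\left\{\frac{f(b)-f(a)}{b-a}\ :\ a\ge0,\ \sqrt b\ge\sqrt a+\sqrt2\right\}.\tag{7}$$
The pair $(9/8,49/8)$ shows that $\rho>1.052>2^{0.07}$. The maximum is attained, because the slope tends to 1 as $b\to\infty$, uniformly over feasible $a$. Numerically, $\rho\approx1.0525$.

**Lemma 4.** *For every schedule there are $k>0$ and a standardized two-point variable $S$ such that $k+s_->0$ and $G_k$ satisfies the hypotheses of Lemma 3 with $\lambda>1$. For EQL, one can take $\lambda=\rho$.*

*Proof.* Write $a=g(k)(k+s_-)$ and $b=g(k)(k+s_+)$. We need $a>0$ and
$$\lambda=\frac{f(b)-f(a)}{b-a}>\max\{1,f'(a),f'(b)\}.$$

For a general schedule, give $s_+$ probability $p$ and choose $k$ so that $a=u_1$. Then $f'(a)=1$. Since $kg(k)\ge u_1$, the number $g(k)$ is bounded below, and $b\to\infty$ as $p\to0$. For small $p$,
$$\lambda-1=\frac{\psi(u_1)-\psi(b)}{b-u_1}>be^{-b}\ge f'(b)-1.$$

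For EQL, let $(a,b)$ maximize (7). Then $a>0$, since $f(b)/b<1$. Shifting $\sqrt a$ and $\sqrt b$ equally preserves feasibility, so stationarity gives
$$\sqrt a\,(\rho-f'(a))=\sqrt b\,(\rho-f'(b)).$$
Since $f'$ is strictly unimodal on $[0,\infty)$, its average $\rho$ over $[a,b]$ exceeds one of its endpoint values. By the displayed identity, it exceeds both.

Feasibility says that $a+b-2\ge2\sqrt{ab}$. Hence $(b-m)(m-a)=2m$ has a positive root $m$, which must lie in $(a,b)$. The variable on $\{a,b\}$ with mean $m$ has variance $2m$. Take $S$ to be its standardization and $k=\sqrt{m/2}$. Then $2k(k+S)$ takes the values $a$ and $b$. □

**Theorem 5.** *For every schedule there is $\lambda>1$ such that each of the following classes contains instances of depth $d$ with bias at most $-\lambda^{d-o(d)}$:*

1. *chains with one $\mathcal N(0,1)$ leaf and all other leaves constant;*
2. *balanced trees with independent Gaussian leaves of variance exactly 1.*

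*For EQL, this holds with $\lambda=\rho$.*

*Proof.* Take $k,S,\lambda$ from Lemma 4, and realize $S$ as a standardized threshold function of $Z$. Fix a small $\varepsilon\in(0,\lambda-1)$, and take $\delta$ from Lemma 3. Lemma 2 provides $k_0,\dots,k_{N-1}$ that bring the standardization of $Z$ within $\delta/4$ of $S$. Set $k_n=k$ for $n\ge N$.

We consider $k_n$-steps $X_{n+1}=X_n\oplus Y_n$ in which the inputs may be slightly perturbed:
$$\|X_0-Z\|\le\zeta,\qquad\operatorname{sd}Y_n\le\zeta2^{-n/2}.\tag{8}$$
The mean of $Y_n$ is set by the definition of a $k_n$-step. The first $N$ steps are continuous in $L^2$, by (1). So there is $\sigma_*>0$ such that, for all sufficiently small $\zeta$,
$$\|\widehat X_N-S\|\le\delta/2,\qquad\operatorname{sd}X_N\ge\sigma_*.$$

Suppose that $n\ge N$ and $\operatorname{sd}X_n\ge\sigma_*\ge2\zeta$. Equation (1), the standardization inequality and the Lipschitz property of $G_k$ give
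$$X_{n+1}=\mathbb EY_n+(\operatorname{sd}X_n)\big(G_k(\widehat X_n)+\xi_n\big),\qquad\|\xi_n\|\le C\zeta2^{-n/2}/\sigma_*.$$
Choose $\zeta$ small enough that these bounds sum to at most $\delta/2$ and $2\zeta/\sigma_*\le\varepsilon$. Induction with Lemma 3 now gives, for all $n\ge N$,
$$\|\widehat X_n-S\|\le\varepsilon,\qquad\operatorname{sd}X_{n+1}\ge(\lambda-\varepsilon)\operatorname{sd}X_n.$$

The standardized advantage is within $2\varepsilon$ of $S$, and $\psi(g(k)(k+S))>0$. Since $\psi$ is Lipschitz, (1) implies $\mathbb EX_n-\mathbb EX_{n+1}\ge c\operatorname{sd}X_n$ for small $\varepsilon$. Thus
$$\mathbb EX_n\le C-c(\lambda-\varepsilon)^n.\tag{9}$$

For a chain, take $X_0=Z$ and constant $Y_n$.

For a balanced tree, note that a subtree of height $j$ whose leaves have equal means has $\beta=0$ throughout. It returns their average, which has standard deviation $2^{-j/2}$. Fix $j$ with $2^{-j/2}\le\zeta$, and let $Y_n$ be such a subtree of height $j+n$.

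Let $X_0$ be a subtree of height $j$ containing the leaf $Z$. For any square-integrable $X,Y$, dominated convergence gives $X\oplus(Y-L)\to X$ in $L^2$ as $L\to\infty$. We can therefore lower the $j$ sibling subtrees along the path from $Z$, one after another, so that $\|X_0-Z\|\le\zeta$. This realizes (8), with $X_n$ the root of a balanced tree of depth $j+n$.

In both cases the largest leaf mean is at least $\mathbb EZ=0$. The theorem follows from (9), since $\varepsilon$ is arbitrarily small. □

### 4.3 Upper bounds

**Theorem 6.** *Under EQL, the absolute bias of a Gaussian instance of depth $d$ is $O(\sqrt d\,\rho^d)$ on a chain, and $O(\sqrt d\,(9/8)^d)$ on any tree.*

*Proof.* We first bound the error of one update. Let $A=X-Y$ have mean $\mu\ge0$ and standard deviation $\sigma>0$. Then
$$\mathbb EX-\mathbb E[X\oplus Y]=\mathbb E\frac{A}{1+e^{\beta A}}.$$
This is at least $-\mathbb E\max(-A,0)\ge-\sigma$. It is at most $(\mu+\sigma)/2\le\sigma$ when $\mu\le\sigma$, and at most $0.28/\beta\le\sigma$ otherwise. If $\sigma=0$, the error is zero. Each node therefore adds at most $\sigma$ to the larger absolute bias of its children.

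Freeze all temperatures at their actual values. Each node is then a $1.2^d$-Lipschitz function, in the maximum norm, of the vector of leaf errors. Let $R(X)$ be its maximum minus its minimum over the cube in which every error lies in $[-T,T]$, where $T=3\sqrt d$. We have $\mathbb E(|Z|-T)_+^2\le e^{-T^2/2}$. So clipping the errors to this cube changes any advantage, in $L^2$, by at most
$$2\cdot1.2^d\cdot2^{d/2}e^{-T^2/4}\le1.$$

Let $[l,l']$ be the range of $A$ over the cube, widened by 1 at each end. The $L^2$ distance from $A$ to the midpoint of this interval is at most half its length. Equivalently,
$$\sigma^2\le(l'-\mu)(\mu-l),$$
which is the Bhatia–Davis inequality [10] for the widened interval. In particular,
$$2\sigma\le l'-l\le R(X)+R(Y)+2.\tag{10}$$

If $\beta\in\{0,\infty\}$, then $R(X\oplus Y)\le\max(R(X),R(Y))$. Otherwise, put $a=\beta l$, $b=\beta l'$ and $m=\beta\mu$, where $\mu$ may have either sign. The EQL formula gives $\beta^2\sigma^2=2|m|$, so
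$$0<2|m|\le(b-m)(m-a).\tag{11}$$

*Chains.* We claim that $f$ varies by at most $\rho(b-a)$ on $[a,b]$.

- If $a\ge0$, then $m>0$, and (11) gives $a+b-2\ge m+ab/m\ge2\sqrt{ab}$. So $(a,b)$ is feasible in (7), and $f$ increases on $[a,b]$.
- If $a<0\le b$, then $f([a,b])\subseteq[a,b]$, since $f(u)$ lies between 0 and $u$.
- If $b<0$, then $|f'|\le\frac12$ on $[a,b]$.

Taking $Y$ to be the leaf child, with $R(Y)\le2T$, we get
$$R(X\oplus Y)\le R(Y)+\rho(l'-l)\le\rho R(X)+CT.$$
Thus $R=O(T\rho^j)$ at height $j$. Summing (10) over heights proves the first bound.

*General trees.* We use the inequality
$$0.2785-\psi(x)\le(\sqrt{8x}-2)/16\qquad(x\ge u_1).\tag{12}$$
Both sides increase. It therefore suffices to compare the right side at each point of the following grid with the left side at the next point.

| $x$ | $u_1$ | 2.3 | 3 | 3.5 | 3.9 | 4.3 | 4.8 | 5.5 | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|
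| Left side, at most | | .069 | .137 | .176 | .202 | .221 | .240 | .257 | .279 |
| Right side, at least | .074 | .143 | .181 | .205 | .224 | .241 | .262 | .289 | |

With $w=b-m$, inequality (11) gives $2b\le w(b-a+2-w)\le(b-a+2)^2/4$. Hence $\sqrt{8b}-2\le b-a$.

Compare two points of the cube, at which $\beta A$ equals $u\le u'$, and write $\Delta$ for the change between them. Then
$$\Delta(X\oplus Y)=\theta\,\Delta X+(1-\theta)\,\Delta Y,$$
where $\theta$ is the secant slope of $f$ on $[u,u']$, or 1 if $u=u'$. If $\theta\in[0,1]$, the absolute change is at most $\max(R(X),R(Y))$.

Otherwise we may assume $\theta>1$, by exchanging $X$ and $Y$. Then $\psi(u)>\psi(u')$, which forces $u_1<u'\le b$. By (12),
$$|\Delta(X\oplus Y)|\le R(X)+\frac{\psi(u)-\psi(u')}{\beta}\le R(X)+\frac{l'-l}{16}.$$
In all cases, $R(X\oplus Y)+1\le\frac98\big(\max(R(X),R(Y))+1\big)$. Summing (10) over heights proves the second bound. □

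Theorems 5 and 6 identify $\rho$ as the exact exponential rate on chains. Since $9/8<2^{0.17}$, the bias on balanced trees is $O(K^{0.17})$.

### 4.4 Entropy-regularized Bellman operator

In an MDP, two actions can share successors, so their estimates can be correlated. This allows a larger lower bound.

**Proposition 7.** *Under EQL there are an integer $N$ and constants $c_n,c_n'$ with the following property. Let $X_0=Z$ and $Y_0=\dots=Y_N=0$, and set*
$$X_{n+1}=X_n\oplus(Y_n+c_n)\quad(n\ge0),\qquad Y_{n+1}=Y_n\oplus(X_n+c_n')\quad(n\ge N).$$
*Write $D_n=X_n-Y_n$ and $\sigma_n=\operatorname{sd}D_n$. For $n\ge N$,*
$$\sigma_{n+1}\ge1.095\,\sigma_n>0,\qquad\|\widehat D_n-\operatorname{sign}Z\|\le0.01,\qquad|c_n|+|c_n'|\le C\sigma_n.$$
*For all large $n$, we also have $\mathbb EX_n\le-c\sigma_n$.*

*Proof.* Use Lemma 2 for the first $N$ steps to make $\widehat D_N$ as close to $\operatorname{sign}Z$ as needed. Afterward, make both updates $k$-steps with $k=1.4$, by taking $c_n=\mathbb ED_n-k\sigma_n$ and $c_n'=-\mathbb ED_n-k\sigma_n$. By (1),
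$$D_{n+1}=\mathbb ED_n+\sigma_nH(\widehat D_n),\qquad H(x)=x+\frac{\psi(2k(k-x))-\psi(2k(k+x))}{2k}.$$
The function $H$ is odd, and $H'(x)\to0$ as $|x|\to\infty$. Moreover,
$$H(1)=1+\frac{\psi(1.12)-\psi(6.72)}{2.8}>1.0954,\qquad H'(\pm1)=1-\psi'(1.12)-\psi'(6.72)\in(0.96,0.98).$$

Lemma 3 gives the first two claims, and also $\sigma_{n+1}\le2\sigma_n$. Since $|\mathbb ED_{n+1}-\mathbb ED_n|\le C\sigma_n$, geometric growth gives $|\mathbb ED_n|\le C\sigma_n$, and hence the bound on $c_n,c_n'$. As in Theorem 5, $\mathbb EX_n-\mathbb EX_{n+1}\ge c\sigma_n$, which gives the last claim. □

We can unroll this recursion into a balanced tree, pushing the constants to the leaves and padding with $X\oplus X=X$. Every leaf is a constant or a shift of $Z$, and one is $Z$ itself. This is a Gaussian instance with bias at most $-c\,1.095^d\le-cK^{0.13}$.

**Corollary 8.** *Consider the EQL iteration (2) from a jointly Gaussian unbiased estimator $Q_0$ of $Q^*$.*

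1. *In any fixed finite binary-action MDP, the absolute bias of $V_t$ is $O(\sqrt t\,(9\gamma/8)^t)$.*
2. *Fix $\gamma<1$ with $1.095\gamma>1$. For all large $d$, there are a deterministic MDP with $O(d)$ states and rewards in $[-1,1]$, and such a $Q_0$ with standard deviations $O((1.095\gamma)^{-d})$, for which $V_d$ has bias at most $-c$ at some state.*

*Proof.* For the first part, divide the estimates at time $j$ by $\gamma^j$. The recursion then consists of $\oplus$, constant shifts and fixed convex combinations. The last two operations do not increase oscillation, Lipschitz constants or maximal absolute bias. The proof of Theorem 6 therefore applies, with $T=C\sqrt t$.

For the second part, create states $x_n,y_n$ for $0\le n\le d$. Identify $y_0,\dots,y_N$ with one absorbing state of reward 0. Both actions at $x_0$ lead there with reward 0. The other transitions are as follows, for a scale $\kappa>0$.

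- At $x_{n+1}$, action 0 leads to $x_n$ with reward 0, and action 1 leads to $y_n$ with reward $\kappa\gamma^{n+1}c_n$.
- At $y_{n+1}$, for $n\ge N$, action 0 leads to $y_n$ with reward 0, and action 1 leads to $x_n$ with reward $\kappa\gamma^{n+1}c_n'$.

Let $Q_0=Q^*$, except that both entries at $x_0$ equal $\kappa Z$. By induction,
$$V_n(x_n)=\kappa\gamma^nX_n,\qquad V_n(y_n)=\kappa\gamma^nY_n,\tag{13}$$
and $V_t$ equals $V^*$ at $x_n$ and $y_n$ whenever $t\ne n$.

The sequence $\gamma^n\sigma_n$ grows by a factor of at least $1.095\gamma$ for $n\ge N$. Take $\kappa$ to be a small constant multiple of $1/(\gamma^d\sigma_d)$. Then the rewards lie in $[-1,1]$, and $\mathbb EV_d(x_d)\le-c$, while $V^*(x_d)\ge0$. □

## 5 Example

The noise in Corollary 8 eventually leaves the MDP. We now add two states that retain it, so that their temperature never anneals.

**Theorem 9.** *Let $\gamma=0.95$. For all large $d$, there are a binary-action MDP with $O(d)$ states and rewards bounded by an absolute constant, a jointly Gaussian unbiased $Q_0$ with standard deviations $O(1.04^{-d})$, and a state $x$, such that the EQL iteration (2) satisfies*
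$$\limsup_{t\to\infty}\ \mathbb EV_t(x)<V^*(x)-0.1.$$

*Proof.* Take two copies of the MDP in Corollary 8, with $\kappa=80/(\gamma^d\sigma_d)$. Initialize one with noise $\kappa Z$ and the other with $-\kappa Z$, and mark their states by $+$ and $-$. The required bounds on rewards and noise follow as before.

Add states $x$ and $y$. A *move toward $x$* reaches $x$ with probability $94/95$, and otherwise reaches $x_d^+$ or $y_d^-$ with equal probabilities. A *move toward $y$* likewise reaches $y$, or otherwise $y_d^+$ or $x_d^-$. At each new state, action 0 moves toward that state with reward 1, and action 1 moves toward the other with reward 0. By symmetry, $V^*(x)=V^*(y)$ and action 0 is optimal. Initialize both states exactly.

The advantages at $x$ and $y$ have the form $1+B_t$ and $1-B_t$, with $B_t=0$ for $t\le d$. By (13), viewing $\widehat D_d$ as a function of $Z$,
$$B_{d+1}=0.4\big(\widehat D_d(Z)-\widehat D_d(-Z)\big).$$
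Thus $\|B_{d+1}-0.8\operatorname{sign}Z\|\le0.008$. By Chebyshev's inequality, the following conditions hold at $t=d+1$:
$$B_t\text{ is odd in }Z,\qquad\mathbb EB_t^2\le1,\qquad\Pr(0.7\le|B_t|\le0.94)\ge0.9.\tag{14}$$

We show that (14) persists. After time $d$ the two copies are exact. Under (14), both new states use $\beta=2/\mathbb EB_t^2\in[2,4.54]$, and
$$B_{t+1}=0.94\,J(B_t),\qquad J(v)=v+\frac{\psi(\beta(1-v))-\psi(\beta(1+v))}{\beta}.$$
The function $J$ is odd. It increases on $[0,1]$, since $\psi'\le\frac12$ on $[0,\infty)$, and $J(1)<1$. For $v\ge1$,
$$J(v)=1+\frac{\psi(\beta(v-1))-\psi(\beta(v+1))}{\beta}\in[0.86,1.14].$$

We also have
$$J(0.7)-0.7=\frac{0.3}{1+e^{0.3\beta}}-\frac{1.7}{1+e^{1.7\beta}}\ge0.047.$$
To check this, split the range of $\beta$ into $[2,2.2]$, $[2.2,3]$ and $[3,4.54]$. Both fractions decrease in $\beta$, so it suffices to evaluate the first at the right endpoint and the second at the left endpoint.

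It follows that $0.94J$ maps $[0.7,0.94]$ into itself, and that $|B_{t+1}|\le1.072$ everywhere. Hence
$$\mathbb EB_{t+1}^2\le0.9\cdot0.94^2+0.1\cdot1.072^2<1,$$
and (14) holds at $t+1$.

Now let $t\ge d+2$ and $A=1+B_t$. With probability at least $0.45$, we have $A\in[0.06,0.3]$. There $A/(1+e^{\beta A})\ge0.025$, as follows from the unimodality of $\psi$ by checking both endpoints at $\beta=4.54$. The event $A<0$ has probability at most $0.05$, and $A\ge-0.072$ always. Therefore
$$\mathbb E[Q_t(x,0)-V_t(x)]=\mathbb E\frac{A}{1+e^{\beta A}}\ge0.45\cdot0.025-0.05\cdot0.072>0.007.$$
The bias $e_t=\mathbb EV_t(x)-V^*(x)$ consequently satisfies $e_t\le0.94\,e_{t-1}-0.007$. Thus $\limsup_te_t\le-0.007/0.06<-0.1$. □

On the same instance, iteration with the hard maximum has error at most $0.95^t\kappa|Z|$.

## 6 Conclusion

We showed that the one-step guarantee of the closed-form temperature does not extend, even approximately, to arbitrary compositions of exact updates. The updates can reshape Gaussian noise and then amplify it, at the exact rate $\rho$ on chains. The same mechanism affects every schedule in Definition 1. These are asymptotic worst-case results with small exponents, and they do not predict poor performance on small action sets.

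The obstruction concerns these mean–variance schedules. A temperature calibrated to the full distribution at each node, by the intermediate value argument of [2], gives zero bias at every depth. Our results thus give a reason for the numerical calibration adopted in [8], even with binary actions.

The exact exponent for balanced trees remains open, as does the critical discount for exponential amplification, which lies between $8/9$ and $0.914$. Another open question is how much averaging between updates is needed to prevent the amplification.
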